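\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\medskip\textit{#1}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title[A converse theorem for high-gain observers]{A converse theorem for single-output high-gain observers with constant gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a smooth single-output system admits constant-gain Luenberger observers which halve small errors in arbitrarily short time, uniformly on compact sets. We prove that a constant linear change of coordinates then makes the system triangular, with nondecreasing couplings. No Lyapunov function and no bound on the gain or on the peaking is assumed. For real-analytic systems, this structure, together with a nondegeneracy condition along trajectories, is necessary and sufficient. The necessity statement has a dual for single-input linear state feedback, and it fails for two outputs.
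\end{abstract}

\maketitle

\section{INTRODUCTION}

We ask which single-output systems
\begin{equation}\label{sys}
\dot x=f(t,x),\qquad y=h(t,x),\qquad x\in\R^n,\ y\in\R,
\end{equation}
can be observed arbitrarily fast by a Luenberger observer
\begin{equation}\label{obs}
\dot z=f(t,z)+K(y-h(t,z))
\end{equation}
with a constant gain $K\in\R^n$. The standard examples are triangular:
\begin{subequations}\label{tri}
\begin{align}
\dot x_i&=f_i(t,x_1,\dots,x_{i+1}),\quad i=1,\dots,n-1,\qquad \dot x_n=f_n(t,x),\\
y&=f_0(t,x_1).
\end{align}
\end{subequations}
When the derivatives $\partial f_i/\partial x_{i+1}$ stay away from zero, one obtains the high-gain observers of \cite{GHO}, \cite{GK} and \cite{HTA}. Boskos and Tsinias \cite{BT13}, \cite{BT14} treat forward complete systems with $y=x_1$ for which these derivatives may vanish. They use a time-varying gain, together with either switching or a bound on the initial state. Up to signs, the assumption of \cite{BT14} is the following.

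\textbf{H1.} Each $f_i$, $i=0,\dots,n-1$, is strictly increasing in $x_{i+1}$.

These results are sufficient conditions. They leave open whether triangularity and monotonicity are needed by the observer, or only by the Lyapunov functions used to analyze it. We prove that, for smooth systems and constant gains, the observer itself needs them.

The closest earlier results start from other hypotheses. Gauthier and Bornard \cite{GB} and Gauthier and Kupka \cite{GK} derive triangular forms from observability \emph{for every input}; the forms hold in nonlinear coordinates near generic points. The existence of an arbitrarily fast observer is known to imply instantaneous observability \cite{ABS}, which does not give a triangular form in the coordinates of the observer. Necessary conditions for error Lyapunov functions of a prescribed type are given in \cite{Pr} and \cite{SP}. Wei \cite{Wei} characterizes quadratic stabilizability, for a class of linear systems with independently varying uncertain entries, by a pattern of those entries. Grip and Saberi \cite{GS} observe that many systems cannot be brought to a high-gain canonical form by a linear transformation. To our knowledge, it was not known whether constant gains can succeed without such a form.

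The definitions and the main result (Theorem 1.1) follow, with two complements (Corollary 1.1 and Theorem 1.2). Section 2 treats linear time-varying systems and contains the core of the argument. Section 3 proves Theorem 1.1 and Corollary 1.1. Section 4 proves Theorem 1.2 and closes with examples.

\head{Notations and definitions:} A prime denotes transposition and a star the conjugate transpose. We write $|\cdot|$ for the Euclidean and the induced norm, and $B_R:=\{x:|x|\le R\}$. Intervals have nonempty interior. By \emph{linear coordinates} we mean coordinates obtained from $x$ through a constant invertible matrix. We always set $f_0:=h$.

Let $f,h$ be $C^\infty$ on an open set $\Omega\subset\R\times\R^n$. An \emph{arc} in $\X\subset\Omega$ is a solution $x:[s,t]\to\R^n$ of \eqref{sys} whose graph lies in $\X$. We say that the \textbf{High-Gain Observer Problem (HGOP) is solvable on $\Omega$} if, for every compact $\X\subset\Omega$ and every $\tau>0$, there are $K\in\R^n$ and $r>0$ with the following property. For every arc $x:[s,t]\to\R^n$ in $\X$ with $t-s\ge\tau$, each solution of \eqref{obs} with $|z(s)-x(s)|\le r$ exists on $[s,t]$ and satisfies
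\begin{equation}\label{half}
|z(t)-x(t)|\le\tfrac12|z(s)-x(s)|.
\end{equation}
The gain and the transient may be arbitrarily large, and $r$ may be arbitrarily small. By iteration, $\frac12$ can be replaced by any number in $(0,1)$, so the property is the same in all linear coordinates. We consider two structural conditions.

\textbf{H2.} For $i=0,\dots,n-1$, everywhere on $\Omega$,
\[
\frac{\partial f_i}{\partial x_j}=0\quad\text{for }j>i+1,\qquad\qquad \delta_i:=\frac{\partial f_i}{\partial x_{i+1}}\ge0 .
\]

\textbf{H3.} None of $\delta_0,\dots,\delta_{n-1}$ vanishes identically along an arc in $\Omega$.

For $\Omega=\R\times\R^n$, H2 says that the system has the form \eqref{tri}, with each $f_i$ nondecreasing in $x_{i+1}$.

\head{Theorem 1.1:} Let $f$ and the scalar output $h$ be $C^\infty$ on $\Omega$.

\noindent (i) If the HGOP is solvable on $\Omega$, then H2 and H3 hold in some linear coordinates.

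\noindent (ii) Assume that H2 holds in some linear coordinates and that, along every arc, the functions $t\mapsto\delta_i(t,x(t))$ have only zeros of finite order. Then the HGOP is solvable on $\Omega$.

\noindent (iii) Under the assumptions of (ii), let $\Omega=\R\times\R^n$ and let $\X$ be compact. Then there are maps $\hat f,\hat h$ equal to $f,h$ on $\X$, a constant $N$, and gains $K_\lambda$, $\lambda\ge2$, such that every solution of $\dot z=\hat f(t,z)+K_\lambda(y-\hat h(t,z))$ satisfies
\begin{equation}\label{est}
|z(t)-x(t)|\le\lambda^N\exp\{-\lambda(t-s)\}\,|z(s)-x(s)|
\end{equation}
along every arc in $\X$, for all $z(s)\in\R^n$.

\noindent In particular, for real-analytic $f,h$, the HGOP is solvable on $\Omega$ if and only if H2 and H3 hold in some linear coordinates. $\triangleleft$

\smallskip
Statement (i) is the main contribution. It involves no input, and the same coordinates work on all of $\Omega$, singular points included. It also applies after any smooth change of variables. Hence a design that transforms the plant and then solves the HGOP necessarily passes through a triangular form. Statements (ii) and (iii) come from a quantitative version of the known Lyapunov construction.

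The dual statement concerns a system $\dot x=f(t,x,u)$ with scalar input, where $f$ is $C^\infty$ on an open subset of $\R\times\R^n\times\R$. A \emph{reference} is a smooth solution $(x_r,u_r)$ on a compact interval. It is tracked by means of $u=u_r-K'(x-x_r)$.

\head{Corollary 1.1:} Suppose that there is a sequence of gains $K_\nu$ such that, along every reference, the transition matrices of the linearized closed loop satisfy $\Phi_\nu(t,s)\to0$ as $\nu\to\infty$, for all $s<t$. Then the system is in pure-feedback form in some linear coordinates: with $x_{n+1}:=u$,
\[
\partial f_i/\partial x_j=0\quad(j>i+1),\qquad \partial f_i/\partial x_{i+1}\ge0,\qquad i=1,\dots,n.
\]
Conversely, such gains exist if these relations hold with strict inequalities. $\triangleleft$

\smallskip
Our last result identifies H1 itself. Consider the forced system
\begin{equation}\label{forced}
\dot x=f(x)+u(t),\qquad y=h(x)\in\R,
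\end{equation}
where $f,h$ are locally Lipschitz on $\R^n$ and $u$ is a known continuous $\R^n$-valued signal. We say that the \textbf{Practical HGOP is solvable for \eqref{forced}} if, for all $R,\tau,\varepsilon>0$, there are a gain $K$ and globally Lipschitz maps $\hat f,\hat h$, equal to $f,h$ on $B_R$, with the following property. For every $u$, every solution $x:[0,t]\to B_R$ with $t\ge\tau$, and every $z(0)\in B_R$, the solution of
\[
\dot z=\hat f(z)+u+K(y-\hat h(z))
\]
satisfies $|z(t)-x(t)|\le\varepsilon$.

\head{Theorem 1.2:} (i) If the Practical HGOP is solvable for \eqref{forced}, even with a continuous time-varying gain independent of $u$, then in some linear coordinates $(f,h)$ has the form \eqref{tri} and satisfies H1.

\noindent (ii) If $f,h$ are real-analytic, the converse holds with a constant gain. $\triangleleft$

\section{PRELIMINARY RESULTS}

Linearization of the error along an arc leads to systems
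\begin{equation}\label{lin}
\dot e=(A(t)-K_\nu c(t))e,\qquad t\in J,\quad \nu\in\mathbb N,
\end{equation}
where $J$ is a compact interval, $c(t)$ is a row vector and $K_\nu\in\R^n$. We call a matrix $A$ and a row $c$ a \emph{Hessenberg pair} if
\[
c=(d_0,0,\dots,0),\qquad A_{ij}=0\ \ (j>i+1),\qquad A_{i,i+1}=d_i,
\]
with $d_0,\dots,d_{n-1}\ge0$. These numbers are its \emph{couplings}.

\head{Hypothesis 2.1:} The maps $A,c$ are $C^\infty$ on $J$, and the transition matrices of \eqref{lin} satisfy $\Phi_\nu(t,s)\to0$ as $\nu\to\infty$, for all $s<t$ in $J$.

\head{Proposition 2.1:} For every sequence $(K_\nu)$ there is an orthonormal basis of $\R^n$ with the following property. Whenever $J,A,c$ satisfy Hypothesis 2.1 with these gains, $(A(t),c(t))$ is a Hessenberg pair in this basis for all $t\in J$, and its couplings are positive on a dense subset of $J$. $\triangleleft$

\smallskip
The second proposition provides the gains. Its nested quadratic form is that of \cite{BT14}; see also \cite{GK} and \cite{HTA}. We keep track of the size of this form and of the loss caused by small couplings.

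\head{Proposition 2.2:} Let $L,\alpha\ge1$. There is $N$ such that for every $\lambda\ge2$ one can find $K\in\R^n$, numbers $\phi_0,\dots,\phi_{n-1}\ge2$ and a symmetric matrix $P$ with $2^{-n}I\le P\le\lambda^NI$, for which
\begin{equation}\label{lyap}
e'P(A-Kc)e\le-\lambda e'Pe+\sum_{i:\ d_i<\phi_i^{-\alpha}}\phi_ie_{i+1}^2
\end{equation}
holds for all $e\in\R^n$ and all Hessenberg pairs with $|A_{ij}|\le L$. $\triangleleft$

\smallskip
The difficulty in Proposition 2.1 is that decay of a time-varying system does not locate its frozen eigenvalues. Here the eigenvalues may lie on unrelated scales and form nearly defective clusters, so slow-variation estimates are not available. We show instead that, on a subinterval and in a large class of moving frames, a \emph{bounded} perturbation moves the frozen spectrum far to the left. We first describe this class.

A sequence $a=(a_\nu)$ of functions on $J$ is \emph{tame} if
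\[
a_\nu(t)=F(\kappa_\nu,\varphi(t)),
\]
where $F$ is a semialgebraic map, $(\kappa_\nu)$ is any sequence in a Euclidean space, and $\varphi$ is a $C^\infty$ map from $J$ to a Euclidean space. The values may be real or complex scalars or matrices. Every sequence of constants is tame, and so is $A-K_\nu c$. By the Tarski--Seidenberg theorem and semialgebraic choice (see \cite{BCR}, \cite{vdD}), semialgebraic constructions preserve tameness. In particular, inverses, ordered moduli of roots and singular value decompositions of tame data can be taken tame.

To \emph{shrink} means to pass to a subsequence and to a compact subinterval, still called $J$. Each proof shrinks finitely many times. The symbol $O(\cdot)$ and the positive constants $C,\gamma$ are uniform in $\nu$ and $t\in J$. We often omit the index $\nu$.

\head{Lemma 2.1:} Let $a$ be a real scalar tame sequence. After shrinking:

\noindent (a) either $a\equiv0$, or $a$ has a fixed strict sign and $|a_\nu(t)|\le C|a_\nu(s)|$ for all $s,t\in J$;

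\noindent (b) each $a_\nu$ is $C^\infty$, the sequence $\dot a$ is tame, and $\dot a=O(|a|)$;

\noindent (c) $a$ is bounded, or tends uniformly to $+\infty$ or to $-\infty$. $\triangleleft$

\head{Proof:} Suppose first that $F$ is a polynomial. Then all $a_\nu$ lie in one finite-dimensional space of smooth functions. Unless infinitely many are zero, a subsequence of $a_\nu/\max_J|a_\nu|$ converges uniformly to a nonzero function. Restricting to an interval where the limit has no zero gives (a). Consequently, given any finite semialgebraic partition, we may shrink so that all points $p_\nu(t):=(\kappa_\nu,\varphi(t))$ lie in one piece.

For general $F$ there is such a partition with the following properties on each piece: $F$ is continuous, its sign is constant, and
\[
Q(p,F(p))=0\ne\partial_\xi Q(p,F(p))
\]
for some polynomial $Q(p,\xi)$. Piecewise continuity is standard. For the last property, describe the graph of $F$ by signs of finitely many polynomials. Its fiber over $p$ is a point, so one of them vanishes at $\xi=F(p)$ without vanishing identically in $\xi$. This polynomial, or one of its $\xi$-derivatives, has a simple root there.

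After shrinking, $a_\nu$ is therefore a continuous simple root of a polynomial with smooth coefficients. Hence it is smooth, and $\dot a=-\partial_pQ\cdot\dot p/\partial_\xi Q$ is tame.

Write the equation as $\sum_kq_ka^k=0$. We may assume that the $q_k$ satisfy (a). If $a\ne0$, the two largest terms have moduli within a factor $\deg Q$ of each other. Fix $t_0\in J$. Then $\log|a_\nu(t)|$ lies within a bounded distance of one of the numbers
\[
(l-k)^{-1}\log|q_{k,\nu}(t_0)/q_{l,\nu}(t_0)|,\qquad k<l,\quad q_kq_l\ne0 .
\]
The range of $\log|a_\nu|$ is connected, so its length is bounded independently of $\nu$. This proves (a), and (c) follows by passing to a subsequence.

Finally, apply (a) to $\dot a$ as well. By the mean value theorem, $|\dot a_\nu|\le C\max_J|a_\nu|$ at some point of $J$. Property (a) for $a$ and $\dot a$ now gives (b). $\Box$

\smallskip
We use Lemma 2.1 entrywise, shrinking whenever necessary. For tame square matrices $\Lambda,T$ with $T$ invertible, the substitution $e=Tw$ turns $\dot e=\Lambda e$ into $\dot w=\Lambda_Tw$, where
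\[
\Lambda_T:=T^{-1}\Lambda T-T^{-1}\dot T .
\]
Lemma 2.1(b) gives
\begin{equation}\label{gauge}
\Lambda_T=T^{-1}\Lambda T+O(1)\quad\text{if $T$ is diagonal, or if $T$ and $T^{-1}$ are bounded.}
\end{equation}
Applied to $\det T$, it also gives $\tr\Lambda_T=\tr\Lambda+O(1)$ for every tame invertible $T$.

The next lemma adapts the classical reduction of singularly perturbed linear equations, due to Hukuhara, Turrittin and Sibuya (see \cite{Wa}), to sequences with no distinguished small parameter. The use of companion matrices to compare norm and spectral radius is familiar from differential equations over valued fields \cite{Ke}.

\head{Lemma 2.2:} Let $\Lambda$ be a tame sequence of complex $n\times n$ matrices, with $\Lambda=O(\beta)$ for some numbers $\beta_\nu\ge1$. After shrinking, there are tame matrices $T$ and $D$, with $T$ invertible and $D$ diagonal, such that
\begin{equation}\label{normal}
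\Lambda_T=D+O(1),\qquad |T^{-1}|\le1,\qquad |T|\le\beta^{n-1}.\quad\triangleleft
\end{equation}

\head{Proof:} We use induction on $n$, the case $n=1$ being trivial.

\step{Step 1: It suffices to obtain the first relation.} Suppose that $\Lambda_T=D+O(1)$. Take a tame singular value decomposition $T=U\Sigma V$, with $\Sigma=\diag(\sigma_i)$ and $\sigma_1\ge\dots\ge\sigma_n>0$. By \eqref{gauge},
\[
X:=\Lambda_U=O(\beta),\qquad Y:=\Sigma^{-1}X\Sigma=VDV^*+O(1).
\]
Define $\tilde\Sigma=\diag(\tilde\sigma_i)$ by $\tilde\sigma_n=1$ and $\tilde\sigma_k/\tilde\sigma_{k+1}=\min\{\beta,\sigma_k/\sigma_{k+1}\}$, and put $\tilde Y:=\tilde\Sigma^{-1}X\tilde\Sigma$. The matrices $Y,\tilde Y$ can differ only at positions $(i,j)$ and $(j,i)$ with $i\le k<j$, where $\sigma_k/\sigma_{k+1}>\beta$.

Fix such a $k$. For all $i\le k<j$, both $Y_{ij}=X_{ij}\sigma_j/\sigma_i$ and $\tilde Y_{ij}$ are $O(1)$. The two off-diagonal blocks of a normal matrix $Z$ have equal Frobenius norms, as one sees from the traces of the first diagonal blocks of $ZZ^*$ and $Z^*Z$. Applied to $Z=VDV^*$, this gives $Y_{ji}=O(1)$. Also $|\tilde Y_{ji}|\le|Y_{ji}|$. Hence $\tilde Y=Y+O(1)$, and by \eqref{gauge} the matrix $U\tilde\Sigma V$ satisfies all of \eqref{normal}.

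\step{Step 2: Making the norm comparable to the spectral radius.} By Step 1 we may replace $\Lambda$ by any $\Lambda_T$. Subtracting a scalar matrix commutes with these transformations, so we may start from $\tr\Lambda=0$.

Construct rows $r_1,\dots,r_n$ as follows. Let $r_1$ be a coordinate row. If $\dot r_k+r_k\Lambda$ is independent of $r_1,\dots,r_k$, take it as $r_{k+1}$. Otherwise take a coordinate row independent of them. By Lemma 2.1 the rows are tame, and after shrinking the same alternative holds for all $\nu,t$. In the variables $w_k=r_ke$ the matrix is block lower triangular, and its diagonal blocks are companion matrices.

Let $\varrho$ be its spectral radius, and put $\omega_\nu:=1+\max_J\varrho_\nu$. By Lemma 2.1(a) we may assume $\omega=O(1+\varrho)$. The $j$th coefficient of the characteristic polynomial of each block is $O(\omega^j)$. Dividing the $k$th variable of a block by $\omega^k$ therefore makes that block $O(\omega)$. Dividing the successive blocks of variables by successive powers of a large constant, depending on $\nu$, then makes the off-diagonal blocks bounded. These scalings do not depend on $t$, so they preserve the spectrum. We have reduced to
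\[
\Lambda=O(\omega),\qquad \tr\Lambda=O(1),\qquad \omega=O(1+\varrho).
\]
If $\omega$ is bounded, take $D=0$. Otherwise we may assume $\omega\to\infty$.

\step{Step 3: Splitting.} The matrices $\Lambda/\omega$ and their derivatives are bounded, so a subsequence converges uniformly to a continuous $\Lambda_\infty$. At a fixed interior point $t_0$, this limit has trace zero and a nonzero eigenvalue. Its spectrum can therefore be separated by a circle into two nonempty parts.

Let $\Pi_0$ and $\Pi$ be the corresponding spectral projections of $\Lambda_\infty(t_0)$ and $\Lambda/\omega$. After shrinking near $t_0$, $\Pi$ is tame and close to $\Pi_0$. The matrix $S:=\Pi\Pi_0+(I-\Pi)(I-\Pi_0)$ is close to $I$ and satisfies $S^{-1}\Pi S=\Pi_0$. Using $S$, a constant change of basis and \eqref{gauge}, we reduce to
\[
\Lambda=\Delta+E,\qquad \Delta=\diag(\Delta_1,\Delta_2)=O(\omega),\qquad E=O(1),
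\]
where $E$ is block off-diagonal and the spectra of $\Delta_1,\Delta_2$ are at least $\gamma\omega$ apart.

On block off-diagonal matrices, the map $X\mapsto\Delta X-X\Delta$ has norm $O(\omega)$ and eigenvalues of modulus at least $\gamma\omega$. Its inverse is thus $O(1/\omega)$. If $E=O(\omega^{-k})$, the solution of $\Delta X-X\Delta=-E$ is tame and $O(\omega^{-k-1})$, and
\[
\Lambda_{I+X}=\Delta+(I+X)^{-1}(EX-\dot X)=\Delta+O(\omega^{-k-1}).
\]
Absorb the diagonal blocks of the remainder into $\Delta$. For large $\nu$ the spectral separation persists, with a smaller $\gamma$. After $n$ such steps, $E=O(\omega^{-n})$.

Now apply the induction hypothesis to $\Delta_1$ and $\Delta_2$, with $\beta=\omega$. The resulting $T=\diag(T_1,T_2)$ satisfies $T^{-1}ET=O(1)$, so $\Lambda_T$ is diagonal up to a bounded term. $\Box$

\head{Lemma 2.3:} Assume Hypothesis 2.1, put $\Lambda:=A-K_\nu c$, and let $S$ be any tame sequence of real invertible matrices. After shrinking, there are real matrices $B=O(1)$ and numbers $M_\nu\to\infty$ such that all eigenvalues of $\Lambda_S+B$ have real part at most $-M_\nu$. $\triangleleft$

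\head{Proof:} Take $T,D$ from Lemma 2.2.

\step{Claim:} \emph{After shrinking, $\re D_{jj}\to-\infty$ uniformly, for every $j$.}

Suppose not. By Lemma 2.1(c) we may split $w=T^{-1}e$ as $(w_+,w_-)$, where $\re D_{jj}\ge-C$ on the nonempty first group of indices and $\re D_{jj}\to-\infty$ on the second. In the cone
\[
\mathcal C:=\{w\in\mathbb C^n:|w_-|\le|w_+|\},
\]
solutions satisfy $\frac{d}{dt}|w_+|^2\ge-C|w_+|^2$. Where $|w_-|=|w_+|\ne0$, they satisfy $\frac{d}{dt}|w_-|^2<-C|w_-|^2$ for large $\nu$. Thus $\mathcal C$ is forward invariant, and $|w(t)|\ge\gamma|w(s)|$ whenever $s<t$ and $w(s)\in\mathcal C$.

The matrix $T$ may be badly conditioned. To return to the variable $e$, define
\[
m_\nu(t):=\min\{|T_\nu(t)w|:w\in\mathcal C,\ |w|=1\}>0 .
\]
This sequence is tame, so after shrinking $m_\nu(t)\ge\gamma m_\nu(s)$ for all $s,t$. Fix $s<t$, and let $w(s)$ attain the minimum at time $s$. The complex solution $e=Tw$ of \eqref{lin} then satisfies
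\[
|e(t)|\ge m_\nu(t)|w(t)|\ge\gamma^2m_\nu(s)=\gamma^2|e(s)|.
\]
Hence $|\Phi_\nu(t,s)|\ge\gamma^2$, contrary to Hypothesis 2.1. This proves the claim.

\smallskip
It follows that $V(t,e):=|T^{-1}e|^2$ satisfies $\dot V\le-2M_\nu V$ along \eqref{lin}, for some $M_\nu\to\infty$. Write the matrix of the real quadratic form $\zeta\mapsto V(t,S\zeta)$ as $U\Sigma^{-2}U'$, with $U$ orthogonal, $\Sigma$ positive diagonal, and both tame. In the variable $\xi$ defined by $e=SU\Sigma\xi$ we have $V=|\xi|^2$. So the symmetric part of $\Lambda_{SU\Sigma}$ is at most $-M_\nu I$, and the eigenvalues of $\Lambda_{SU\Sigma}$ have real part at most $-M_\nu$. Finally,
\[
\Lambda_{SU\Sigma}=(U\Sigma)^{-1}(\Lambda_S+B)(U\Sigma),\qquad B:=-\dot UU'-U\dot\Sigma\Sigma^{-1}U',
\]
and $B=O(1)$ by Lemma 2.1(b). $\Box$

\smallskip
We now choose a frame in which bounded perturbations have little effect on the characteristic polynomial. Put
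\[
c_1:=c,\qquad c_{j+1}:=\dot c_j+c_jA,\qquad g_0:=1,\qquad g_j:=c_jK_\nu\quad(1\le j\le n),
\]
and let $\mathcal O$ be the matrix with rows $c_1,\dots,c_n$.

\head{Lemma 2.4:} Assume Hypothesis 2.1. After shrinking, $g_j>0$ and $g_j/g_{j-1}\to\infty$ uniformly, for $j=1,\dots,n$. $\triangleleft$

\head{Proof:} Suppose that $\det\mathcal O\equiv0$ on $J$. Then the outputs $ce$ of a basis of solutions of $\dot e=Ae$ have zero Wronskian, so they are linearly dependent on some subinterval. On that subinterval a nonzero solution has $ce\equiv0$, and it solves \eqref{lin} for all $\nu$. This contradicts Hypothesis 2.1. We may therefore assume that $\mathcal O$ is invertible on $J$.

In the variables $\eta=\mathcal Oe$, system \eqref{lin} reads
\[
\dot\eta_j=\eta_{j+1}-g_j\eta_1\quad(j<n),\qquad \dot\eta_n=c_{n+1}\mathcal O^{-1}\eta-g_n\eta_1 .
\]
Let $\chi(s):=\sum_{j=0}^ng_js^{n-j}$, and let $\rho_1\ge\dots\ge\rho_n$ be the numbers $\max\{1,|\mu|\}$, where $\mu$ runs over the roots of $\chi$. Put $\Gamma_0:=1$ and $\Gamma_j:=\rho_1\cdots\rho_j$. These sequences are tame, and
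\begin{equation}\label{vieta}
g_j=O(\Gamma_j).
\end{equation}
Take $S:=\mathcal O^{-1}\diag(\Gamma_0,\dots,\Gamma_{n-1})$. The $\Gamma_j$ are nondecreasing in $j$, and $\dot\Gamma_j=O(\Gamma_j)$. Hence $\Lambda_S=G+O(1)$, where the only nonzero entries of $G$ are
\[
G_{j,j+1}=\rho_j,\qquad G_{j1}=-g_j/\Gamma_{j-1}.
\]
The characteristic polynomial of $G$ is $\chi$, and the $j$th row of $G$ is $O(\rho_j)$.

By Lemma 2.3, some bounded real perturbation of $G$ has a characteristic polynomial $\tilde\chi(s)=\sum_j\tilde g_js^{n-j}$ whose roots have real part at most $-M_\nu$. Expand the principal minors of order $j$ multilinearly in the rows. Each term involving the perturbation contains at most $j-1$ rows of $G$. Therefore
\begin{equation}\label{coef}
\tilde g_j=g_j+O(\Gamma_{j-1}).
\end{equation}

Order the roots $\tilde\mu_j$ of $\tilde\chi$ by nonincreasing modulus, keeping conjugate pairs adjacent. Put $\tilde\Gamma_0:=1$ and $\tilde\Gamma_j:=|\tilde\mu_1\cdots\tilde\mu_j|$. The real factors of $\tilde\chi$ are of the form $s+|\tilde\mu|$ or $s^2+2|\re\tilde\mu|s+|\tilde\mu|^2$, so all terms in the expansion of their product are positive. One of the terms of $\tilde g_j$ is $2|\re\tilde\mu_j|\tilde\Gamma_{j-1}$ if $\tilde\mu_j$ is the first member of a pair, and $\tilde\Gamma_j$ otherwise. In both cases,
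\begin{equation}\label{pos}
\tilde g_j\ge M_\nu\tilde\Gamma_{j-1}.
\end{equation}

It remains to compare $\Gamma_j$ with $\tilde\Gamma_j$. For $r\ge1$, let $\pi(r):=\prod_i\max\{r,\rho_i\}$, and note that $\Gamma_jr^{n-j}\le\pi(r)$ for all $j$. Jensen's formula and \eqref{coef} give
\[
\pi(r)\le\max_{|s|=r}|\chi(s)|\le2^n\prod_i\max\{r,|\tilde\mu_i|\}+\frac Cr\,\pi(r).
\]
Take $r=|\tilde\mu_j|\ge M_\nu$. For large $\nu$ the last term is at most $\pi(r)/2$, and we obtain $\Gamma_j\le2^{n+1}\tilde\Gamma_j$. Together with \eqref{coef} and \eqref{pos}, this yields
\[
g_j\ge(2^{-n-1}M_\nu-C)\,\Gamma_{j-1}.
\]
The lemma now follows from \eqref{vieta}. $\Box$

\head{Proof of Proposition 2.1:} Along a subsequence there is an orthonormal basis $v_1,\dots,v_n$ such that
\[
K_\nu=\sum_jk_{j,\nu}v_j,\qquad k_{j,\nu}\ge0,\qquad k_{j-1,\nu}\le\varepsilon_\nu k_{j,\nu},\qquad\varepsilon_\nu\to0 .
\]
Indeed, take for $v_n$ a limit point of $K_\nu/|K_\nu|$, project onto $v_n^\perp$, and repeat. If at some stage the remaining vectors vanish along a subsequence, complete the basis arbitrarily. This basis and subsequence depend only on the gains, and we fix them.

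Let $J,A,c$ satisfy Hypothesis 2.1, and let $J_0\subset J$ be any compact subinterval. Lemma 2.4 provides a further subsequence and an interval $J_1\subset J_0$. Fix $t\in J_1$. Since $g_j(t)>0$, there is a largest index $m_j$ with $c_j(t)v_{m_j}\ne0$, and
\[
g_j(t)=k_{m_j,\nu}\bigl(c_j(t)v_{m_j}+o(1)\bigr).
\]
Hence $c_j(t)v_{m_j}>0$, and $g_{j+1}/g_j\to\infty$ forces $m_{j+1}>m_j$. Thus $m_j=j$ for all $j$.

In our basis, $\mathcal O$ is therefore lower triangular with positive diagonal throughout $J_1$. For $j<n$, the $j$th row of $\mathcal OA$ is $c_{j+1}-\dot c_j$. Its entry in position $j+1$ is positive and the later entries vanish. Multiplying by $\mathcal O^{-1}$, we find that $(A,c)$ is a Hessenberg pair with positive couplings on $J_1$. Since $J_0$ was arbitrary, such intervals have dense union in $J$. Continuity completes the proof. $\Box$

\head{Proof of Proposition 2.2:} We construct $P\ge2^{-n}I$ and $\phi_i\ge2$, all bounded by a power of $\lambda$, such that
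\begin{equation}\label{ind}
q(e):=e'PAe+\lambda e'Pe-\sum_{i=1}^{n-1}\phi_i(1-\phi_i^\alpha d_i)e_{i+1}^2\le\phi_0e_1^2
\end{equation}
for all admissible $A$. Then $K:=\phi_0^{\alpha+1}P^{-1}(1,0,\dots,0)'$ gives \eqref{lyap}.

For $n=1$, take $P=1$ and $\phi_0=L+\lambda$. For $n>1$, write $e=(e_1,\bar e)$. Apply the induction hypothesis, with rate $\lambda+1$, to the lower right block of $A$. This gives $\bar P\ge2^{1-n}I$ and $\phi_1,\dots,\phi_{n-1}$. Put $p:=\phi_1^{\alpha+1}$ and define $P$ by
\[
e'Pe:=(1+2^np^2)e_1^2-2pe_1e_2+\bar e'\bar P\bar e\ \ge\ 2^{-n}|e|^2 .
\]
When $e_1=0$, the new cross term contributes $-pd_1e_2^2$ to $e'PAe$, so $q(e)\le-\bar e'\bar P\bar e$. The terms of $q$ containing $e_1$ are at most $C\lambda|P||e_1||e|$, where $C$ depends only on $n$ and $L$. Young's inequality gives \eqref{ind}, with $\phi_0$ a constant multiple of $\lambda^2|P|^2$. $\Box$

\section{PROOF OF THEOREM 1.1}

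\noindent\textbf{Proof of (i):} Choose compact sets $\X_\nu\subset\Omega$ such that every compact subset of $\Omega$ lies in $\X_\nu$ for all large $\nu$. Let $K_\nu$ be a gain for $\X_\nu$ and $\tau=1/\nu$. Along an arc $x$, put
\[
A(t):=\partial_xf(t,x(t)),\qquad c(t):=\partial_xh(t,x(t)).
\]
The derivative of the map $z(s)\mapsto z(t)$ at $x(s)$ is $\Phi_\nu(t,s)$. For large $\nu$, \eqref{half} therefore gives $|\Phi_\nu(t,s)|\le\frac12$ whenever $t-s\ge1/\nu$. By subdivision, for fixed $s<t$ and large $\nu$,
\[
|\Phi_\nu(t,s)|\le2^{-\lfloor\nu(t-s)\rfloor}.
\]
Thus Hypothesis 2.1 holds along every arc, with the same gains. Every point of $\Omega$ lies on an arc, so Proposition 2.1 gives H2 and H3.

\head{Remark:} The observer of \cite{BT14} inserts the measured output into the model. Statement (i) remains valid if $f(t,z)$ in \eqref{obs} is replaced by any fixed smooth $F(t,z,y)$ with $F(t,x,h(t,x))=f(t,x)$. Proposition 2.1 then applies to the pair $(A-(\partial_yF)c,\,c)$. It gives $c=(d_0,0,\dots,0)$, so the extra term affects only the first column.

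\medskip\noindent\textbf{Proof of (ii):} Work in the coordinates of H2, and fix a compact $\X\subset\Omega$. Let $\mathcal L:=\partial_t+f\cdot\partial_x$. By the assumption and compactness, there are $m\ge1$ and $\gamma>0$ such that
\[
\max_{0\le k\le m}|\mathcal L^k\delta_i|\ge2\gamma\quad\text{on }\X,\qquad i=0,\dots,n-1 .
\]
The functions $\mathcal L^{k+1}\delta_i$ are bounded on $\X$, and arcs in $\X$ have bounded duration. Each arc therefore splits into a bounded number of intervals, on each of which $|\mathcal L^k\delta_i|\ge\gamma$ for one $k\le m$.

We use the classical sublevel estimate (see \cite{CCW}): if $k\ge1$ and $|\psi^{(k)}|\ge1$ on an interval, then the set $\{|\psi|\le\eta\}$ has measure at most $C_k\eta^{1/k}$. It gives, uniformly over the arcs in $\X$,
\begin{equation}\label{sub}
\operatorname{meas}\{t:\delta_i(t,x(t))\le\eta\}\le C\eta^{1/m},\qquad\eta>0 .
\end{equation}

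\step{Claim:} \emph{Given $L\ge1$ and $\gamma_0>0$, there are $N$ and gains $K_\lambda$, $\lambda\ge2$, with the following property. Suppose that, along an arc in $\X$, $\dot e=(A(t)-K_\lambda c(t))e$, where $(A(t),c(t))$ is a Hessenberg pair satisfying}
\begin{equation}\label{low}
|A_{ij}(t)|\le L,\qquad d_i(t)\ge\gamma_0\,\delta_i(t,x(t))^2 .
\end{equation}
\emph{Then $|e(t)|\le\lambda^N\exp\{-\lambda(t-s)\}|e(s)|$ for $s\le t$.}

\smallskip
To see this, apply Proposition 2.2 with $\alpha=2m$. By \eqref{sub} and \eqref{low}, the times at which $d_i<\phi_i^{-\alpha}$ lie in a measurable set $E_i$ of measure at most $C/\phi_i$. The function $V=e'Pe$ satisfies
\[
\dot V\le\Bigl(-2\lambda+2^{n+1}\sum_i\phi_i\mathbf 1_{E_i}\Bigr)V .
\]
The integral of the second term in parentheses is bounded independently of $\lambda$ and of the arc. The claim follows from the bounds on $P$, after enlarging $N$.

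The linearized error satisfies \eqref{low}, because its couplings are the bounded functions $\delta_i$. Choose $\lambda$ with $\lambda^N\exp\{-\lambda\tau\}\le\frac14$. For this fixed gain, apply Taylor's formula and Gronwall's inequality on a compact neighborhood of $\X$. They show that for small $e(s)=z(s)-x(s)$ the observer exists along the arc, and
\[
|z(t)-x(t)-\Phi(t,s)e(s)|\le C|e(s)|^2
\]
uniformly over the arcs in $\X$. Hence \eqref{half} holds when $r$ is small.

\medskip\noindent\textbf{Proof of (iii):} We may again work in the coordinates of H2, since a constant factor in \eqref{est} can be absorbed into $\lambda^N$. Let $\X\subset[-R,R]^{n+1}$, and let $\sat$ denote componentwise projection onto $[-R-1,R+1]$. Define
\begin{equation}\label{ext}
\begin{aligned}
\hat f_i(t,z)&:=f_i(t,\sat z)+z_{i+1}-\sat z_{i+1},\qquad 0\le i<n,\\
\hat f_n(t,z)&:=f_n(t,\sat z),
\end{aligned}
\end{equation}
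and $\hat h:=\hat f_0$. These maps are triangular and globally Lipschitz in $z$, uniformly for $|t|\le R$.

Put $e=z-x$. Changing first the argument $x_{i+1}$, and then the others one at a time, we obtain
\[
\hat f_i(t,z)-f_i(t,x)=d_ie_{i+1}+\sum_{j\le i}A_{ij}e_j
\]
with bounded coefficients; the first term is absent for $i=n$. Here $d_i=\psi(e_{i+1})/e_{i+1}$, where
\begin{equation}\label{psi}
\psi(\sigma):=\hat f_i(t,x_1,\dots,x_i,x_{i+1}+\sigma)-f_i(t,x),
\end{equation}
and we set $d_i:=\delta_i(t,x)$ when $e_{i+1}=0$.

The function $\psi$ is nondecreasing, with $\psi(0)=0$ and slope $\delta_i$ at $0$. On $[-1,1]$ its second derivative is bounded by a constant $C\ge\max_\X\delta_i$. Consequently,
\[
|\psi(\sigma)|\ge
\begin{cases}
\delta_i|\sigma|/2, & |\sigma|\le\delta_i/C,\\
\delta_i^2/(2C), & \delta_i/C\le|\sigma|\le4R+2,\\
|\sigma|/2, & |\sigma|\ge4R+2 .
\end{cases}
\]
So \eqref{low} holds for the exact error equation, whatever the size of $e$, and the claim gives \eqref{est}.

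Finally, if $f,h$ are real-analytic, so are the functions $t\mapsto\delta_i(t,x(t))$. Then H3 implies that their zeros have finite order, which proves the last assertion of the theorem. $\Box$

\head{Proof of Corollary 1.1:} Along a reference, the linearized closed loop has matrix $A(t)-b(t)K_\nu'$, with $A=\partial_xf$ and $b=\partial_uf$. The matrices $\Phi_\nu(-s,-t)'$ are the transition matrices of
\[
A(-t)'-K_\nu b(-t)' .
\]
By Proposition 2.1, $(A',b')$ is a Hessenberg pair in one orthonormal basis, for all references. Every point of the domain lies on a reference with constant input. Reversing the order of the basis gives the stated form.

For the converse, exhaust the domain by compact sets. On the $\nu$th set, apply Proposition 2.2 to the pairs $(A',b')$, written in reversed order, with $2^{-\alpha}$ smaller than all couplings. The sum in \eqref{lyap} is then empty. For large $\lambda$, the resulting gain gives $|\Phi_\nu(t,s)|\le1/\nu$ whenever $t-s\ge1/\nu$, along all references in that set. $\Box$

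\section{PROOF OF THEOREM 1.2}

\noindent\textbf{Proof of (i):} As in \cite{GB}, the input is used to hide an error from the output. Write $\Delta g(a,e):=g(a+e)-g(a)$.

\step{Claim:} \emph{Let $a,b\in\R^n$, let $\theta:[0,\tau]\to[0,1]$ be continuous, and suppose that on $[0,\tau]$}
\begin{equation}\label{hidden}
\begin{aligned}
\dot e&=\theta\,\Delta f(a,e)+(1-\theta)\,\Delta f(b,e),\\
0&=\theta\,\Delta h(a,e)+(1-\theta)\,\Delta h(b,e).
\end{aligned}
\end{equation}
\emph{Then $e(\tau)=0$.}

\smallskip
Choose $R$ so that $B_R$ contains $a$, $b$ and all the points $a+e(t)$, $b+e(t)$. Fix $\varepsilon>0$ and an observer for $R,\tau,\varepsilon$. Every $C^1$ curve solves \eqref{forced} for a suitable $u$. Take $C^1$ curves $x_\nu$ in the segment $[a,b]$ such that the indicator functions of $\{x_\nu=a\}$ and $\{x_\nu=b\}$ converge weakly to $\theta$ and $1-\theta$.

Start the observer at $x_\nu(0)+e(0)\in B_R$. The errors satisfy
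\[
\dot e_\nu=\Delta\hat f(x_\nu,e_\nu)-K\,\Delta\hat h(x_\nu,e_\nu),
\]
so they are uniformly bounded and uniformly Lipschitz. Every limit solves the averaged equation. That equation has unique solutions, and by \eqref{hidden} it is solved by $e$. Hence $|e(\tau)|=\lim|e_\nu(\tau)|\le\varepsilon$. This proves the claim, also when $K$ depends continuously on $t$.

\smallskip
We now construct the coordinates by induction on $j=0,\dots,n-1$. Suppose that $f_0,\dots,f_{j-1}$ already have the required form, and let
\[
W:=\{e:e_1=\dots=e_j=0\},
\]
with $W=\R^n$ for $j=0$. Then $\Delta f_i(x,e)=0$ for $e\in W$ and $i<j$.

There cannot exist points $a,b$ and a locally Lipschitz function $\vartheta$, from a nonempty open subset of $W$ to $[0,1]$, such that
\begin{equation}\label{bal}
\vartheta(e)\,\Delta f_j(a,e)+(1-\vartheta(e))\,\Delta f_j(b,e)=0 .
\end{equation}
Otherwise, the vector field in \eqref{hidden} with $\theta=\vartheta(e)$ would be tangent to $W$, and the second equation of \eqref{hidden} would hold. A short integral curve through a nonzero point would contradict the claim.

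If $\Delta f_j(a,e)>0>\Delta f_j(b,e)$ for some $e\in W$, then \eqref{bal} can be solved for $\vartheta$ near $e$. This is excluded, so
\[
W=\mathcal S\cup(-\mathcal S),\qquad \mathcal S:=\{e\in W:\Delta f_j(x,e)\ge0\text{ for all }x\}.
\]
The set $\mathcal S$ is closed, and it is closed under addition. Let $e\in\mathcal S$ and $k\in\mathbb N$. If $e/k\in-\mathcal S$, then
\[
f_j(x)\ge f_j(x+e/k)\ge\dots\ge f_j(x+e)\ge f_j(x)
\]
for all $x$, so $e/k\in\mathcal S$ in this case too. Thus $\mathcal S$ is a closed convex cone.

It follows that $\mathcal S$ contains a closed half-space $\{\ell\ge0\}$ of $W$. Indeed, if $\mathcal S\ne W$, take a nonzero linear form $\ell$ that is nonnegative on $\mathcal S$. Then $\ell(e)>0$ implies $e\notin-\mathcal S$, and hence $e\in\mathcal S$.

Keep $x_1,\dots,x_j$, and take an extension of $\ell$ as the coordinate $x_{j+1}$. Then $f_j$ depends only on $x_1,\dots,x_{j+1}$ and is nondecreasing in $x_{j+1}$. If it were not strictly increasing, there would be a point $a$ with $\Delta f_j(a,e)=0$ for all small $e\in W$. Then \eqref{bal} would hold with $\vartheta\equiv1$. This completes the induction.

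\medskip\noindent\textbf{Proof of (ii):} Work in the coordinates of H1, and use \eqref{ext} for a cube $[-R,R]^n$ containing the prescribed ball. The input cancels from the error equation, which is the one in the proof of Theorem 1.1(iii).

For $x$ in the cube and $|\sigma|\le1$, the function $\psi$ in \eqref{psi} is analytic in $(x,\sigma)$ and vanishes only when $\sigma=0$. The \L ojasiewicz inequality (see \cite{BM}) gives $|\psi(\sigma)|\ge\gamma|\sigma|^{m+1}$ there, for some $m\ge1$. By monotonicity and the linear growth of $\psi$, after decreasing $\gamma$,
\[
d_i\ge\gamma\min\{1,|e_{i+1}|\}^m .
\]
Apply Proposition 2.2 with $\alpha$ so large that $\phi^{-\alpha}\le\gamma\phi^{-m/2}$ for all $\phi\ge2$. Then $d_i<\phi_i^{-\alpha}$ implies $\phi_ie_{i+1}^2\le1$. Hence $V=e'Pe$ satisfies $\dot V\le-2\lambda V+2n$, and
\[
|e(t)|^2\le2^n\bigl(\lambda^N\exp\{-2\lambda t\}|e(0)|^2+n/\lambda\bigr).
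\]
As $\lambda\to\infty$, the right side tends to zero, uniformly for $t\ge\tau$ and bounded $e(0)$. $\Box$

\head{Example 1:} Consider
\[
\dot x_1=x_2+x_3^2,\qquad\dot x_2=0,\qquad\dot x_3=1,\qquad y=x_1 .
\]
The global change of variables $(x_1,\,x_2+x_3^2,\,2x_3)$ turns this system into a chain of integrators with a constant input. Nevertheless, in the original coordinates the HGOP is not solvable on any nonempty open set. Indeed, H2 would give a constant nonzero vector annihilated by both $dy$ and $d\dot y$, whereas their common kernel is spanned by $(0,-2x_3,1)'$.

\head{Example 2:} The Lorenz system
\[
\dot x_1=\sigma(x_2-x_1),\qquad\dot x_2=\rho x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-bx_3,
\]
with $\sigma>0$ and $y=x_1$, is triangular and has $\det\mathcal O=-\sigma^2x_1$. In coordinates satisfying H2 we have $\det\mathcal O=\prod_i\delta_i^{n-i}\ge0$, so this determinant cannot change sign in any linear coordinates. By Theorem 1.1, the HGOP is solvable on $\{x_1>0\}$ and on $\{x_1<0\}$, but on no open set that meets both.

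\head{Example 3:} The restriction to one output is essential. Let $p,v\in\R^2$ with $v\ne0$, let $v^\perp$ be the rotation of $v$ by $\pi/2$, and consider
\[
\dot p=v,\qquad\dot v=0,\qquad y=p+v^\perp/|v|\in\R^2 .
\]
The Jacobian of $v^\perp/|v|$ is $E(v)=-v(v^\perp)'/|v|^3$, and $E(v)^2=0$. Use the gain $2\lambda I$ in the equation for $p$ and $\lambda^2I$ in the equation for $v$. The linearized error matrix is constant along each arc, and its characteristic polynomial is
\[
\det\bigl((s+\lambda)^2I+\lambda^2sE(v)\bigr)=(s+\lambda)^4 .
\]
For $\lambda\ge1$, its exponential at time $t\ge0$ is therefore bounded by $C(1+\lambda^2t)^3\exp\{-\lambda t\}$, uniformly on compact sets. Thus the two-output version of the HGOP is solvable on $\{v\ne0\}$.

However, the kernel of $dy$ is $\{(-E(v)w,w):w\in\R^2\}$, and no nonzero vector belongs to it for all $v$. So in every linear coordinate system the two outputs depend on all four coordinates, and the analogue of $y=f_0(t,x_1)$ already fails. Sufficient conditions for constant-gain observers with several outputs can be found in \cite{HF}.

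\end{document}
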